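# Sharp truncation exponents for additive nonparametric models with a time trend and dependent stationary and integrated regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the series estimator of Dong and Linton for an additive regression on rescaled time, a stationary variable and a unit root variable, the last entering through a square-integrable function. With truncation parameters of common order $n^\tau$, their joint limit theorem requires $\tau<1/5$, and the two stochastic regressors may share only finitely many innovations. We assume a rapidly mixing stationary regressor, a regular basis for it, and undersmoothing. We then prove the joint mixed normal limit, at any positive time point, in two cases. It holds for every $\tau<1/2$ when the regressors are predetermined and the unit root innovations cannot be anticipated, and for every $\tau<1$ when the regressors are strictly exogenous. Neither range of exponents can be enlarged. The dependence between the two regressors is otherwise unrestricted. Feasible inference under heteroskedasticity is also provided.

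*Key words:* Additive models, Hermite functions, local time, series estimator, unit root process, weak exogeneity

*JEL Classification Numbers:* C13; C14; C22.

## 1 Introduction

This paper concerns pointwise inference in the model

$$y_t=\beta(t/n)+g(z_t)+m(x_t)+e_t,\qquad t=1,\dots,n,\tag{1.1}$$

where $z_t$ is stationary, $x_t$ is integrated, $\int_0^1\beta=0$ and $m\in L^2(\mathbb R)$. When the three functions are fitted by series with $k_1,k_2,k_3$ terms, the permitted growth of these numbers decides how smooth the functions have to be.

The closest study is Dong and Linton [5], whose Theorem 3.1 gives a joint mixed normal limit for the three estimators. Its conditions include $k_3^5=o(n)$ and $k_1^2k_3^3=o(n)$. It also requires $z_t$ to be independent of $x_t$ or to involve a fixed number of its innovations; the case of infinitely many shared innovations is left open there. Dong et al. [4] use Hermite series in single-index models with integrated regressors, and Dong et al. [6] develop a weighted sieve estimator. For independent or stationary designs, much longer series are allowed by Huang [9], Belloni et al. [2] and Chen and Christensen [3]. Their arguments compare the sample Gram matrix with a deterministic one, which is not possible in (1.1). Duffy [7] proves uniform convergence to local time and points out its relevance to series estimation.

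We keep the estimator of [5]. Take truncation parameters of common order $n^\tau$, a rapidly mixing $z_t$ with a regular basis, negligible truncation errors and a positive time point. Our findings are:

1. The limit theorem holds for all $\tau<1/2$ with predetermined regressors, provided future innovations of $x_t$ cannot be anticipated. It can fail for every $\tau\ge1/2$.
2. It holds for all $\tau<1$ with strictly exogenous regressors.
3. No further condition on the dependence between $z_t$ and $x_t$ is needed.

The third finding rests on the fact that $x_t$ visits the effective support of the Hermite functions in only a vanishing fraction of time blocks. The first uses sup-norm bounds on the fitted noise. For the second we avoid convergence of the Gram matrix altogether. High-order differences remove the fitted trend, and the unpredictability of $x_t$ bounds what remains from below.

Section 2 sets out the assumptions and the estimator, Section 3 states the results, and Section 4 concludes. Lemmas are in Appendix A and the main proofs in Appendix B.

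Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is an $L^2$ or operator norm, and $\|\cdot\|_q$ is an $L^q$ norm. Positive constants $c,C$ may change from line to line. The evaluation points $r,z,x$ are fixed.

## 2 Assumptions and estimation procedure

### 2.1 Assumptions

**Assumption A**

A.1 The $\epsilon_j$, $j\in\mathbb Z$, are i.i.d. with mean 0 and variance 1, and $|\mathbb Ee^{i\xi\epsilon_1}|=O(|\xi|^{-c})$ for some $c>0$.

A.2 $w_t=\sum_{j\ge0}\psi_j\epsilon_{t-j}$, with $\sum_jj|\psi_j|<\infty$ and $\psi=\sum_j\psi_j\ne0$.

A.3 $x_t=x_{t-1}+w_t$, and $x_0$ is a function of $\{\epsilon_j,j\le0\}$.

Condition A.1 is weaker than its counterpart in [5], which asks for four moments and $\int|\xi||\mathbb Ee^{i\xi\epsilon_1}|d\xi<\infty$. Put $d_n=|\psi|\sqrt n$. Let $W$ be the Brownian limit of $W_n(u)=n^{-1/2}\sum_{1\le t\le nu}\epsilon_t$, and let $L(u)$ be its occupation density at zero up to time $u$.

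Let $a=(p_0,\dots,p_{k_2-1})^\top$ be the basis for $g$. Its span contains the constants, and $U=\mathbb E[a(z_1)a(z_1)^\top]$ is nonsingular. Write $\bar a=U^{-1/2}a$.

**Assumption B**

B.1 $z_t$ is strictly stationary and $\alpha$-mixing, with $\alpha(j)=O(j^{-q})$ for every $q$.

B.2 $\sup_u|\bar a(u)|^2\le Ck_2$ and $|\bar a(z)|^2\ge ck_2$.

B.3 $\mathbb E|\bar a(z)^\top\bar a(z_1)|\le n^{o(1)}$, and the range of $\bar a$ can be covered by $n^C$ balls of radius $1/n$.

Conditions B.2 and B.3 hold for cosines when $z_1$ is uniform on $[0,1]$. They also hold for piecewise polynomials of fixed degree on equal cells of $[0,1]$ when $z_1$ has a density bounded away from zero and infinity there. Assumption B concerns the law of $\{z_t\}$ alone. For example, $w_t$ may be a Gaussian autoregression and $z_t$ its probability integral transform. The mixing and basis conditions are stronger than those of [5]; Section 3.3 relaxes them.

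**Assumption C** $(e_t,\mathcal F_{nt})$ is a martingale difference array with $\mathbb E(e_t^2|\mathcal F_{n,t-1})=\sigma^2(t/n)$ and $\mathbb E(e_t^4|\mathcal F_{n,t-1})\le C$, where $\sigma$ is positive and continuous on $[0,1]$. One of the following holds.

(a) *Predetermined regressors.* For every $t\ge1$, $\{z_s,\epsilon_s:s\le t\}$ is $\mathcal F_{n,t-1}$-measurable, and $\epsilon_{t+1}$ is independent of $\mathcal F_{n,t-1}$.

(b) *Strictly exogenous regressors.* All $z_s$ and $\epsilon_s$ are $\mathcal F_{n0}$-measurable.

In case (a), $e_t$ may be correlated with $\epsilon_{t+1}$ and with all later values of $z$. The non-anticipation condition on $\epsilon_{t+1}$ is not stated in [5]. Conditions of this kind are usual for mixed normal martingale limits (Wang [18]), and we use it only in Lemma A.7.

### 2.2 Estimation procedure

Let $\varphi_j(u)=\sqrt2\cos(\pi ju)$, and let $\mathscr H_j$ be the orthonormal Hermite functions on $\mathbb R$. Put

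$$\Phi=(\varphi_1,\dots,\varphi_{k_1})^\top,\qquad H=(\mathscr H_0,\dots,\mathscr H_{k_3-1})^\top .$$

As in [5], regress $y_t$ on $\Phi(t/n)$, $a(z_t)$ and $H(x_t)$ by least squares. With coefficient vectors $\hat c_1,\hat c_2,\hat c_3$, the estimators are $\hat\beta=\Phi^\top\hat c_1$, $\hat g=a^\top\hat c_2$ and $\hat m=H^\top\hat c_3$. We study

$$\Theta_n=\left(\frac{\sqrt n\,[\hat\beta(r)-\beta(r)]}{|\Phi(r)|},\ \frac{\sqrt n\,[\hat g(z)-g(z)]}{|\bar a(z)|},\ \sqrt{\frac n{d_n}}\,\frac{\hat m(x)-m(x)}{|H(x)|}\right).$$

The corresponding orders of the estimation errors are

$$\rho_1=\sqrt{k_1/n},\qquad\rho_2=|\bar a(z)|/\sqrt n,\qquad\rho_3=(k_3/n)^{1/4}.$$

## 3 Asymptotic theory

### 3.1 Estimators for model (1.1)

**Assumption D**

D.1 $k_i=n^{\tau_i+o(1)}$ with $0<\tau_i<1$, for $i=1,2,3$.

D.2 The functions $\beta,g,m$ differ from elements of the spans of $\Phi,a,H$ by remainders $\gamma_1,\gamma_2,\gamma_3$ that satisfy $\gamma_1(r)=o(\rho_1)$, $\gamma_2(z)=o(\rho_2)$, $\gamma_3(x)=o(\rho_3)$ and

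$$\sum_{t=1}^n\gamma_1(t/n)^2+n\mathbb E\gamma_2(z_1)^2+\sqrt n\|\gamma_3\|^2+\|\gamma_3\|_\infty^2\to0 .$$

Write $\tau=\max_i\tau_i$ and $\tau_*=\min(\tau_1,\tau_2)$.

**Theorem 3.1.** *Let Assumptions A, B.1, B.2 and D hold, with $r\in(0,1]$. Suppose that either*

*(a) Assumptions B.3 and C(a) hold, $\tau<1/2$ and $4\tau_3<1+2\tau_*$; or*

*(b) Assumption C(b) holds and $3\tau_3\le1+2\tau_*$.*

*Then the design has full column rank with probability tending to one, and*

$$\Theta_n\to_D\left(\sigma(r)Z_1,\ \Big(\int_0^1\sigma^2(u)du\Big)^{1/2}Z_2,\ \frac{\big(\int_0^1\sigma^2(u)dL(u)\big)^{1/2}}{L(1)}Z_3\right),\tag{3.1}$$

*where $Z=(Z_1,Z_2,Z_3)\sim N(0,I_3)$ is independent of $W$. In case (a), $r=0$ is also allowed if $2\tau+\tau_3<1$.*

With equal exponents, the growth conditions reduce to $\tau<1/2$ in (a) and $\tau<1$ in (b). With unequal exponents, every positive triple admitted by Assumption D.1 of [5] satisfies all the inequalities in (a), including the one for $r=0$.

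Longer series accommodate rougher functions.

**Corollary 3.1.** *Let B.2 hold, and let $\{p_j\}$ be orthonormal for the law of $z_1$ with $\sum_{j<l}p_j^2\le Cl$ for all $l$. Suppose $\beta,g,m$ are the sums of their series, with coefficients satisfying*

$$\sum_j\big[j^{2s}(c_{1j}^2+c_{2j}^2)+j^sc_{3j}^2\big]<\infty$$

*for some $s>1/2$. Then Assumption D holds with $k_i\asymp n^{1/(2s)}$.*

Thus $s>1$ suffices in case (a), and $s>1/2$ in case (b). Below or at $s=1/2$, point evaluation is not a bounded functional on these classes. For equal truncation parameters, the conditions of [5] force the smoothness index of $\beta$ above 3.

The feasible statistics in [5] assume homoskedasticity. To remove this restriction, let $\phi$ be the standard normal density, $N=\sum_{t=1}^n\phi(x_t)$, and $\hat e_t$ the residuals. Define $\mathrm{se}_i^2=\sum_t\omega_{it}^2\hat e_t^2$, where

$$\omega_{1t}=\frac{\Phi(r)^\top\Phi(t/n)}n,\quad\omega_{2t}=a(z)^\top\Big(\sum_sa(z_s)a(z_s)^\top\Big)^{-1}a(z_t),\quad\omega_{3t}=\frac{H(x)^\top H(x_t)}N .$$

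**Corollary 3.2.** *Under the conditions of Theorem 3.1,*

$$\left(\frac{\hat\beta(r)-\beta(r)}{\mathrm{se}_1},\frac{\hat g(z)-g(z)}{\mathrm{se}_2},\frac{\hat m(x)-m(x)}{\mathrm{se}_3}\right)\to_DN(0,I_3).$$

### 3.2 Sharpness of the exponents

Case (b) cannot be extended to $\tau=1$, since the design may then have more columns than rows. The next result deals with case (a).

**Theorem 3.2.** *For every $\tau\in[1/2,1)$ there is a model satisfying Assumptions A, B, C(a) and D, with $k_1=k_2=k_3\asymp n^\tau$, for which (3.1) fails at $r=1$. In this model $z_t$ is i.i.d. and independent of $\{x_t\}$, and each row of the error array is i.i.d. $N(0,1)$. The first coordinate of $\Theta_n$ equals $Z_n-B_n$, where $Z_n\to_DN(0,1)$ and $\mathbb P(B_n>c)\to1$ for some $c>0$.*

The cause is feedback from errors to later regressors. The bias that feedback creates in linear models with many regressors is known from Nickell [12] and Mikusheva and Sølvsten [11].

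### 3.3 Extension to slower mixing and general bases

For shorter series, the mixing and moment conditions of [5] suffice, together with a weak localization condition. The exponent $1/6$ below is that of their simplified growth condition.

**Theorem 3.3.** *Let Assumptions A, C and D hold with $\tau<1/6$ and $r\in[0,1]$. Let $z_t$ be strictly stationary. Suppose that, for some $\nu>0$,*

$$\sum_j\alpha(j)^{\nu/(2+\nu)}<\infty,\qquad\mathbb E|p_j(z_1)|^{4+2\nu}\le C(j+1).$$

*Suppose also that the eigenvalues of $U$ are bounded away from zero and that $\mathbb E|\bar a(z)^\top\bar a(z_1)|=o(|\bar a(z)|)$. Then (3.1) holds.*

## 4 Conclusion

Under the assumptions above, the critical exponent for a common truncation order is $1/2$ with predetermined regressors and $1$ with strictly exogenous ones. The two stochastic regressors may share infinitely many innovations. We do not claim that the conditions for unequal exponents are necessary, and we have not treated the locally stationary and partially linear extensions in [5].

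## A Lemmas

Assumptions A and D.1 are in force, and $k=\max_ik_i$. We write $X\prec Y$ if, for each $\eta>0$, $|X|\le n^\eta Y$ with probability tending to one, simultaneously over all functions and indices in the statement. A *small family* is a deterministic family with at most $n^C$ members.

Let $\mathcal B$ be the span of $1$ and $\Phi$, let $\mathcal P$ consist of the mean-zero functions in the span of $a$, and let $\mathcal H$ be the span of $H$. Their elements are denoted by $b,p,f$, and $\|p\|^2=\mathbb Ep(z_1)^2$. Their reproducing kernels are

$$K_1(u,y)=1+\Phi(u)^\top\Phi(y),\quad K_2(u,y)=\bar a(u)^\top\bar a(y)-1,\quad K_3(u,y)=H(u)^\top H(y).$$

We identify a function with its vector of sample values, so that $|f|^2=\sum_tf(x_t)^2$. The Euclidean inner product is $\langle\cdot,\cdot\rangle$. Write $\Pi_V$ for the projection onto $V\subset\mathbb R^n$, and $\Pi_1=\Pi_{\mathcal B}$. For $v\in\mathbb R^n$ define

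$$S_1v=\frac1n\sum_tK_1(\cdot,t/n)v_t,\quad S_2v=\frac1n\sum_tK_2(\cdot,z_t)v_t,\quad S_3v=\frac1N\sum_tK_3(\cdot,x_t)v_t .$$

Finally, put $T=\lceil n/k_1\rceil$, $R=2\sqrt{k_3}$ and $\mathcal A=\{1\le t\le n:|x_t|\le R\}$. A *window* is a set of consecutive dates.

We use three published inequalities.

* (Freedman [8].) A martingale $M$ with increments bounded by $B$ satisfies $\mathbb P(|M|\ge u,\langle M\rangle\le v)\le2\exp\{-u^2/(2v+2Bu)\}$.
* (Tropp [17].) Let $X_t$ be independent centred $d_1\times d_2$ matrices with $\|X_t\|\le B$, and let $\|\sum\mathbb EX_tX_t^\top\|$ and $\|\sum\mathbb EX_t^\top X_t\|$ be at most $v$. Then $\mathbb P(\|\sum X_t\|\ge u)\le(d_1+d_2)\exp\{-u^2/(2v+2Bu)\}$.
* (Tropp [16].) For bounded adapted symmetric matrices $X_t$, the process $\operatorname{tr}\exp\sum_t(X_t-\log\mathbb E_{t-1}e^{X_t})$ is a supermartingale.

If $0\preceq X_t\preceq I_d$, then $\log\mathbb E_{t-1}e^{-X_t}\preceq-\frac12\mathbb E_{t-1}X_t$. The third result therefore gives

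$$\mathbb P\Big(\lambda_{\max}\Big(\tfrac12\sum_t\mathbb E_{t-1}X_t-\sum_tX_t\Big)\ge u\Big)\le de^{-u}.\tag{A.1}$$

**Lemma A.1.** *We have $K_1(r,r)\asymp k_1$ and $|K_1(u,y)|\le C\min(k_1,|u-y|^{-1})$. For large $n$, $b\in\mathcal B$ and $v\in\mathbb R^n$,*

$$|b|^2=n\|b\|^2(1+O(\rho_1^2)),\quad\|b-S_1b\|_\infty\le C\rho_1^2\|b\|_\infty,\quad\Big|\frac1n\sum_tb(t/n)-\int_0^1b\Big|\le\frac{\|b\|_\infty}n,$$

$$\|\Pi_1v\|_\infty\le2\|S_1v\|_\infty\le\frac{C\log n}T\max_I\sum_{t\in I}|v_t|,$$

*where $I$ ranges over windows of length $T$.*

*Proof.* The first two claims follow from the Dirichlet kernel formula. The trapezoidal rule with mesh $1/n$ integrates $\cos(\pi ju)$ exactly for $0\le j<2n$, which gives the first display. Since $S_1\Pi_1v=S_1v$, it follows that $\|\Pi_1v\|_\infty\le2\|S_1v\|_\infty$. For the last inequality, sum the kernel bound over windows. ∎

**Lemma A.2.** *Let $f\in\mathcal H$ have unitary Fourier transform $\tilde f$, and put $\Lambda(y)=\|K_3(y,\cdot)\|_1$.*

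*(1) $\|f'\|\le\sqrt{2k_3}\|f\|$, $\|f\|_\infty^2\le\sqrt{2k_3}\|f\|^2$, and $|f(y)|\le Ce^{-cy^2}\|f\|$ for $|y|\ge R$. The same bounds hold for $\tilde f$. In particular, $\|f\|_1\le Ck_3^{1/4}\|f\|\le C\sqrt{k_3}\|f\|_\infty$.*

*(2) $\|f'\|_q\le C\sqrt{k_3}\|f\|_q$ for $q=1,\infty$.*

*(3) $K_3(x,x)\asymp\sqrt{k_3}$, $\Lambda(x)\le C\log n$ and $\sup_y\Lambda(y)\le Ck_3^{1/4}$.*

*Proof.* Write $l=k_3$ and $Q_j(y)=(2j+1)^{1/3}+|y^2-2j-1|$. The $\mathscr H_j$ are eigenfunctions of the Fourier transform and satisfy $\mathscr H_j''=(y^2-2j-1)\mathscr H_j$. By Askey and Wainger [1] (see also [15, Lemma 1.5.1]),

$$|\mathscr H_j(y)|\le CQ_j(y)^{-1/4},\qquad|\mathscr H_j(y)|\le Ce^{-cy^2}\ \text{ if }y^2\ge4j+2 .$$

These facts and $\|f\|_\infty^2\le\|f\|\|f'\|$ give (1).

Part (2) is the classical weighted Markov–Bernstein inequality. To verify it, take a Schwartz function $\chi$ with $\int\chi(y)e^{-i\xi y}dy=1$ for $|\xi|\le3$, and put $\chi_l(y)=\sqrt l\chi(\sqrt ly)$. The transform of $f'-f*\chi_l'$ vanishes on $|\xi|\le3\sqrt l$. Elsewhere it and its derivative are $O(e^{-c\xi^2})\|f\|$. Hence $\|f'-f*\chi_l'\|_q\le Ce^{-cl}\|f\|$. Now use $\|\chi_l'\|_1=C\sqrt l$ and $\|f\|\le Cl^{1/4}\|f\|_q$.

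For (3), the fixed-argument asymptotics in [14, §8.22] give $K_3(x,x)\sim\sqrt{2l}/\pi$. The Christoffel–Darboux formula and its confluent form are

$$(u-y)K_3(y,u)=\sqrt{l/2}\,[\mathscr H_l(u)\mathscr H_{l-1}(y)-\mathscr H_{l-1}(u)\mathscr H_l(y)],$$

$$2K_3(y,y)=\mathscr H_l'(y)^2+(2l-y^2)\mathscr H_l(y)^2 .$$

Thus $\|(\cdot-y)K_3(y,\cdot)\|\le C\sqrt l\,Q_l(y)^{-1/4}$. At the fixed point $x$ we have $|K_3(x,u)|\le C\min(\sqrt l,|u-x|^{-1})$ for $|u|\le\sqrt l$. The remaining $u$ contribute $O(1)$ to $\Lambda(x)$ by Cauchy–Schwarz.

For $|y|\le R$, $Q_l$ varies by a bounded factor on an interval of length $cQ_l(y)^{-1/2}$ about $y$. Taylor's formula there and the differential equation give $|\mathscr H_l'(y)|\le CQ_l(y)^{1/4}$. So $\|K_3(y,\cdot)\|\le CQ_l(y)^{1/4}$. The inequality $\|F\|_1^2\le2\pi\|F\|\|(\cdot-y)F\|$ now yields $\Lambda(y)\le Cl^{1/4}$. For $|y|>R$ use (1). ∎

The tails in (1) are $O(n^{-q})\|f\|$ for every $q$. We omit such terms when the stated bound absorbs them.

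**Lemma A.3.** *Under B.1 and B.2, the following hold for all $p\in\mathcal P$, over any small family of sets $G\subset\{1,\dots,n\}$ and subspaces $V$ with $\dim V\le k_1+1$.*

*(1) $|1_Gp|^2-\#G\,\|p\|^2\prec(\sqrt{k_2\#G}+k_2)\|p\|^2$.*

*(2) $|\Pi_Vp|\prec\sqrt k\|p\|$. Consequently $\|S_1p\|\prec\sqrt{k/n}\|p\|$.*

*(3) If B.3 also holds, $\sum_{t\in G}|K_2(z,z_t)|\prec\#G+k_2$.*

*Proof.* Let $X_t$ be centred matrix functions of $z_t$, of dimensions at most $n$, with bounds $B$ and $v$ as above. We show that $\|\sum X_t\|\prec\sqrt v+B$ over small families.

Fix $\eta>0$ and an integer $q$. Let $S$ be the sum over one residue class modulo $\lceil n^\eta\rceil$. The expansion of $\mathbb E\operatorname{tr}(SS^\top)^q$ has at most $n^{4q}$ terms. By the covariance inequality for bounded mixing variables, replacing the $z_t$ by independent copies changes each term by at most $8q\,\alpha(\lceil n^\eta\rceil)B^{2q}$. By B.1 and [17],

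$$\mathbb E\|S\|^{2q}\le C_{q,\eta}\,n\,[(\sqrt v+B)\log n]^{2q}.$$

Markov's inequality with $q$ large, and summation over the classes, prove the claim.

Let $\mathbf p$ be an orthonormal basis of $\mathcal P$. For (1), take $X_t=1_G(t)[\mathbf p(z_t)\mathbf p(z_t)^\top-I]$, with $B=Ck_2$ and $v=Ck_2\#G$. For (2), let $u_t^\top$ be the rows of an orthonormal basis matrix of $V$. Take $X_t=u_t\mathbf p(z_t)^\top$, with $B=C\sqrt{k_2}$ and $v=Ck$. For (3), centre $1_G(t)|K_2(z,z_t)|$, with $B=Ck_2$ and $v=n^{o(1)}k_2\#G$. ∎

Let $\mathcal G_t=\sigma(\epsilon_s,s\le t)$ and $\Psi_i=\psi_0+\dots+\psi_i$. Define the $\mathcal G_t$-measurable forecasts

$$X_t^J=x_{t+J}-\sum_{i=0}^{J-1}\Psi_i\epsilon_{t+J-i},\qquad J\ge0,$$

and put $N(u)=\sum_{1\le t\le nu}\phi(x_t)$. Part (2) of the next lemma uses the martingale decomposition of Duffy [7]. Part (3) uses the smoothing argument familiar from Jeganathan [10] and Wang and Phillips [19].

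**Lemma A.4.** *Parts (1) and (2) hold over all windows $I\subset\{0,\dots,n\}$, all $n'\le n$, and small families of indices $J$ and bounded integrable functions $F$.*

*(1) $\sum_{t\in I}|F(X_t^J)|\prec\|F\|_\infty+\sqrt{\#I}\|F\|_1$. The mean of the left side is at most $C$ times the right side.*

*(2) If $\int F=0$ and $\bar F(y)=\int_{-\infty}^yF$ is integrable, then*

$$\sum_{t=1}^{n'}F(X_t^J)\prec\|F\|_\infty+\|\bar F\|_1+n^{1/4}(\|F\|+\|\bar F\|).$$

*(3) $d_nN(\cdot)/n$ converges to $L$ in finite-dimensional distributions, jointly with $W_n\to_DW$. For any sequence $J$, $\sum_{t=1}^n\phi(X_t^J)=N+o_P(\sqrt n)$.*

Since $L(1)>0$ almost surely, both $N/\sqrt n$ and its reciprocal are $O_P(1)$.

*Proof.* For $j\le t$,

$$X_t^J=X_{t-j}^{J+j}+\Sigma_j,\qquad\Sigma_j=\sum_{i=0}^{j-1}\Psi_{J+i}\epsilon_{t-i}.$$

Condition A.1 implies $|\mathbb Ee^{i\xi\epsilon_1}|\le(1+\xi^2)^{-c}$, as one sees by considering small, intermediate and large $|\xi|$. Since $\Psi_i\to\psi\ne0$, there is a $j_0$ such that, uniformly in $J$,

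$$|\mathbb Ee^{i\xi\Sigma_j}|\le(1+\xi^2)^{-cj},\qquad j\ge j_0,\quad cj_0\ge2.\tag{A.2}$$

For such $j$, the density of $\Sigma_j$ is bounded by $C/\sqrt j$ and its derivative by $C/j$. Put $F_j(y)=\mathbb EF(y+\Sigma_j)$.

(1) For each $s\in I$,

$$\mathbb E\Big[\sum_{t\in I,\,t\ge s}|F(X_t^J)|\,\Big|\,\mathcal G_s\Big]\le B:=C(\|F\|_\infty+\sqrt{\#I}\|F\|_1).$$

Ordering the indices and conditioning successively bounds the $q$th moment of the sum by $q!B^q$.

(2) By telescoping, the sum equals $\sum_{t\le n'}F_t(X_0^{J+t})+\sum_{j<n'}M_j$, where

$$M_j=\sum_{t=j+1}^{n'}\big[F_j(X_{t-j}^{J+j})-F_{j+1}(X_{t-j-1}^{J+j+1})\big].$$

Each $M_j$ is a martingale with increments bounded by $2\|F_j\|_\infty$. Its conditional variances are $v_j(X_{t-j-1}^{J+j+1})$, where $v_j(y)=\operatorname{Var}F_j(y+\Psi_{J+j}\epsilon_1)\le\|F_j\|_\infty^2$. Part (1) and Freedman's inequality give $M_j\prec\|F_j\|_\infty+n^{1/4}\|v_j\|_1^{1/2}$.

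For $j<j_0$, use $\|F_j\|_\infty\le\|F\|_\infty$ and $\|v_j\|_1\le\|F\|^2$. For $j\ge j_0$, (A.2) gives

$$\|F_j\|_\infty\le C\|\bar F\|_1/j,\qquad\|v_j\|_1^{1/2}\le C\|F_j'\|\le C\|\bar F\|/j .$$

Sum over $j$.

(3) Let $B=\eta d_n$, $\phi_B(y)=\phi(y/B)/B$ and $F=\phi-\phi_B$. Since $|\tilde F(\xi)|\le\min(1,B^2\xi^2)$, we have $\|F_j\|_\infty\le C\min(j^{-1/2},B^2j^{-3/2})$ for $j\ge j_0$. Therefore

$$\mathbb E\Big(\sum_{t\le nu}F(X_t^J)\Big)^2\le2\sum_{t\le n}\mathbb E|F(X_t^J)|\sum_{j\ge0}\|F_j\|_\infty\le C\eta n .$$

Also $\mathbb E|X_t^J-x_t|\le\sum_jj|\psi_j|$, so $\sum_t|\phi_B(X_t^J)-\phi_B(x_t)|=O_P(1)$ for fixed $\eta$. The Beveridge–Nelson decomposition [13] gives $\max_t|x_t-\psi\sqrt nW_n(t/n)|=o_P(\sqrt n)$. By continuous mapping, $(d_n/n)\sum_{t\le nu}\phi_B(x_t)$ converges to $\int_0^u\phi_\eta(W(s))ds$, jointly with $W_n$. Let $\eta\downarrow0$. ∎

**Lemma A.5.**

*(1) For fixed $u\in(0,1]$ and all absolutely continuous $F$,*

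$$\sum_{t\in\mathcal A,\,t\le nu}F(x_t)-N(u)\int_{-R}^RF\prec\sqrt n\rho_3\big(\|F\|_1+k_3^{-1/2}\|F'\|_1\big).$$

*In particular, for $f\in\mathcal H$, $\|f-S_3f\|\prec\rho_3\|f\|$ and $|f|^2/N-\|f\|^2\prec\rho_3\|f\|^2$.*

*(2) For $f\in\mathcal H$ and windows with $\#I\ge k_3$, $\sum_{t\in I}|f(x_t)|\prec\sqrt{\#I}\|f\|_1$.*

*(3) If the sample is cut into windows of length $\ell\in[k_3,n]$, then $O_P(\sqrt{n/\ell})$ of them meet $\mathcal A$. If $r>0$, then $\max_{t\in\mathcal A}|K_1(r,t/n)|=O_P(1)$.*

*Proof.* (1) Let $E\subset[-R,R]$ be an interval of length $l_E\le k_3^{-1/2}$. Apply Lemma A.4(2) to $F=1_E-l_E\phi$. Here $\|F\|_\infty+\|\bar F\|_1\le C$ and $\|F\|+\|\bar F\|\le Ck_3^{-1/4}$. For any sequence $J$ this gives

$$\#\{1\le t\le nu:X_t^J\in E\}-l_E\sum_{1\le t\le nu}\phi(X_t^J)\prec(n/k_3)^{1/4}.\tag{A.3}$$

A grid of mesh at most $1/n$ and monotonicity make (A.3) uniform in $E$. Take $J=0$, cut $[-R,R]$ into cells $E$ of length $k_3^{-1/2}$, and integrate by parts on each, using

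$$\sup_E|F|\le\sqrt{k_3}\int_E|F|+\int_E|F'|.\tag{A.4}$$

For the two consequences, take $F$ to be a product of two elements of $\mathcal H$.

(2) By Lemma A.4(1), the number of visits to each cell during $I$ is $\prec\sqrt{\#I/k_3}$. Apply (A.4) and Lemma A.2(2).

(3) Consider a window $(s,s+\ell]$ with $s\ge\ell\ge k_3$. On it write $x_t-x_s=O_t+O_t'$, where $O_t$ collects the terms in $\epsilon_i$ with $1\le i\le s/2$. Condition A.2 gives $\mathbb E\max|O_t|\le C\ell/s$. Doob's inequality then gives $\mathbb E\max|O_t'|\le C\sqrt\ell$.

If the window meets $\mathcal A$, then $\max|O_t|>1$ or $|x_s|\le R+1+\max|O_t'|$. The summand $\sum_{1\le i\le s/2}\Psi_{s-i}\epsilon_i$ of $x_s$ has density at most $C/\sqrt s$. It is independent of the pair formed by $O'$ and the rest of $x_s$. So the window meets $\mathcal A$ with probability at most $C\sqrt{\ell/s}$.

Summing over windows proves the first claim. For $r>0$, it also follows that $\mathcal A$ meets $\{|t/n-r|<\eta\}$ with limiting probability $O(\sqrt\eta)$. Now use Lemma A.1. ∎

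Next we separate the Hermite component from the trend with no restriction on the product $k_1k_3$. Fix

$$J=\lceil n^{\eta_0}\rceil,\qquad0<\eta_0<\min\{\tau_3,(1-\tau_3)/2,1-\tau_1\},$$

and define

$$D(f)=\int\min(1,J\xi^2)|\tilde f(\xi)|^2d\xi .$$

Write $f=f_0+f_1$, where $f_0$ contains the frequencies $|\xi|\le J^{-1/2}$.

**Lemma A.6.**

*(1) For $f\in\mathcal H$,*

$$\|f\|^2\le\frac{Ck_3}JD(f),\qquad\|f_0\|_\infty^2\le\frac{C\sqrt{k_3}}JD(f),\qquad\|f_1\|^2+\frac{\|f_1'\|^2}{k_3}\le CD(f).$$

*Consequently $\|f\|_\infty^2\le C\sqrt{k_3}D(f)$.*

*(2) With probability tending to one, $ND(f)\le C|b+f|^2$ for all $b\in\mathcal B$ and $f\in\mathcal H$.*

*Proof.* (1) By Lemma A.2(1), at most half of $\|\tilde f\|^2$ lies on $|\xi|\le1/(6\sqrt{k_3})$. This gives the first bound. Cauchy–Schwarz with weight $\xi^2+1/k_3$ gives the second. The tail bound for $\tilde f$ gives the third.

(2) Let $\nabla v_t=v_t-v_{t-J}$. Fix an integer $d\ge1$ such that $(\pi Jk_1/n)^d\le n^{-3}$ for large $n$. For $t>dJ$ put $Y_t=\nabla^df(x_t)$ and $\mu_t=X_{t-J}^J$.

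Given $\mathcal G_{t-J}$, the only random term in $Y_t$ is $f(x_t)$. By the central limit theorem, (A.2) and Fourier inversion, $x_t-\mu_t$ has density at least $c/\sqrt J$ on $[-2\sqrt J,2\sqrt J]$. A variance is half the mean squared difference of two independent copies, so

$$\mathbb E(Y_t^2|\mathcal G_{t-J})\ge\frac cJ\int_{|y-\mu_t|\le\sqrt J}\int_{|u|\le\sqrt J}[f(y+u)-f(y)]^2du\,dy .$$

By (A.3) and Lemma A.4(3), with probability tending to one, every $y\in[-R,R]$ satisfies $|y-\mu_t|\le\sqrt J$ for at least $N\sqrt J/2$ of the dates $t\in(dJ,n]$. The $O(J)$ omitted dates do not affect this count. Hence

$$\sum_t\mathbb E(Y_t^2|\mathcal G_{t-J})\ge\frac{cN}{\sqrt J}\int_{-R}^R\int_{|u|\le\sqrt J}[f(y+u)-f(y)]^2du\,dy\ge cND(f).$$

For the last step, symmetry and the tail bound let us extend the outer integral to $\mathbb R$ at the cost of a constant. Plancherel's identity then applies, and $J^{-1/2}\int_{|u|\le\sqrt J}|e^{iu\xi}-1|^2du\asymp\min(1,J\xi^2)$.

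By (1), $Y_t^2\le C\sqrt{k_3}D(f)$. Represent the quadratic forms $f\mapsto Y_t^2$ in a basis orthonormal for $D$, and apply (A.1) in each residue class modulo $J$. With probability tending to one, for all $f$,

$$|\nabla^df|^2\ge\big(cN-CJ\sqrt{k_3}\log n\big)D(f)\ge\tfrac12cND(f).$$

Finally, $|\nabla^d\varphi_j(t/n)|\le\sqrt2(\pi jJ/n)^d$. Thus $|\nabla^db|\le Cn^{-2}\|b\|\le Cn^{-2}(|b+f|+\|f\|_\infty)$. Insert this in $|\nabla^df|\le2^d|b+f|+|\nabla^db|$, and absorb the term in $\|f\|_\infty$ using (1). ∎

Define

$$\zeta_t=\left(\frac{K_1(r,t/n)}{\sqrt n|\Phi(r)|},\ \frac{K_2(z,z_t)}{\sqrt n|\bar a(z)|},\ \frac{K_3(x,x_t)}{\sqrt{n/d_n}\,|H(x)|}\right)^\top$$

and $\Gamma=\operatorname{diag}\big(\sigma^2(r),\int_0^1\sigma^2du,\int_0^1\sigma^2dL\big)$. The last lemma is a version of the martingale limit theorem of Wang [18], proved here for our arrays.

**Lemma A.7.** *Let Assumption C hold and $r\in[0,1]$. Suppose $\max_t|\zeta_{2t}|=o_P(1)$ and $\sum_{t\le nu}\zeta_{2t}^2\to_Pu$ for each $u\in[0,1]$. Under C(a), suppose also that $\sum_t|\zeta_{2t}|=o_P(\sqrt n)$. Then*

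$$\Big(\sum_t\zeta_te_t,\ \sum_t\zeta_t\zeta_t^\top\sigma^2(t/n),\ d_nN/n\Big)\to_D(\Gamma^{1/2}Z,\Gamma,L(1)).$$

*Proof.* By Lemma A.1, the weights $\zeta_{1t}^2$ converge to a unit mass at $r$. By Lemma A.5(1), $\sum_{t\le nu}\zeta_{3t}^2=d_nN(u)/n+o_P(1)$. Approximating $\sigma^2$ by step functions gives the diagonal of $\Gamma$, jointly with $W_n$.

Cross terms involving $\zeta_1$ vanish by Cauchy–Schwarz, since $du$ and $dL(u)$ have no atom at $r$. Cut the sample into a fixed number $M$ of equal windows. Only $O_P(\sqrt M)$ of them meet $\mathcal A$, with a constant independent of $M$. Letting $M\to\infty$ gives $\sum_{t\in\mathcal A}\zeta_{2t}^2=o_P(1)$, which removes the last cross term.

We also have $\max|\zeta_t|=o_P(1)$. Under C(a), Lemmas A.1, A.2(3) and A.4(1) give $\sum|\zeta_t|=o_P(\sqrt n)$.

Fix $v\in\mathbb R^3$, $K>0$ and a step function $\theta$. Choose $\eta_n\to0$ with $\mathbb P(\max|\zeta_t|>\eta_n)\to0$. Put $V_t=\sum_{s\le t}(v^\top\zeta_s)^2\sigma^2(s/n)$ and

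$$X_t=v^\top\zeta_te_t\,1\{V_t\le K,\ |\zeta_t|\le\eta_n\},\qquad Y_t=\theta(t/n)\epsilon_{t+1}/\sqrt n .$$

Under C(a), let $\chi_t=\mathbb E(e^{i(X_t+Y_t)}|\mathcal F_{n,t-1})$. Then $\prod_te^{i(X_t+Y_t)}/\chi_t$ has mean one. The conditional covariances of $X_t$ and $Y_t$ sum to $O(n^{-1/2}\sum|\zeta_t|)=o_P(1)$. A second-order expansion shows that $\prod_t\chi_t^{-1}$ is bounded and equals $\exp\{\frac12(V_n\wedge K+\int\theta^2)\}+o_P(1)$.

Put $V=v^\top\Gamma v$. Every subsequential limit $(M_K,W)$ of $(\sum X_t,W_n)$ therefore satisfies

$$\mathbb E\big[e^{iM_K+(V\wedge K)/2}e^{i\int\theta dW}\big]=\mathbb Ee^{i\int\theta dW}.$$

Under C(b), the same identity follows by defining $\chi_t$ from $X_t$ alone, since $\sum Y_t$ is $\mathcal F_{n0}$-measurable. As $\theta$ is arbitrary and $V$ is a function of $W$, we obtain $\mathbb E(e^{iM_K}|W)=e^{-(V\wedge K)/2}$. Let $K\to\infty$. ∎

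## B Proof of the main results

**Proof of Theorem 3.1.** Let $\Pi$ project onto the column space of the design, whose elements are $h=b+p+f$. Define

$$\lambda_1(h)=b(r)-\int_0^1b,\qquad\lambda_2(h)=p(z)+\int_0^1b,\qquad\lambda_3(h)=f(x).$$

Write $(o_1,o_2,o_3)=(r,z,x)$ and $\gamma=\gamma_1+\gamma_2+\gamma_3$. The $i$th estimation error is $\lambda_i(\Pi e)+\lambda_i(\Pi\gamma)-\gamma_i(o_i)$. We shall prove full rank together with

$$\sup_{|h|\le1}|\lambda_i(h)|=O_P(\rho_i),\qquad\lambda_i(\Pi e)=S_ie(o_i)+o_P(\rho_i).\tag{B.1}$$

By D.2 and Lemma A.4(1), $|\gamma|=o_P(1)$. So (B.1) gives

$$\Theta_n^\top=\operatorname{diag}\Big(1,1,\frac n{d_nN}\Big)\sum_t\zeta_te_t+o_P(1).$$

Then (3.1) follows from Lemma A.7, whose hypotheses hold by B.2 and Lemma A.3.

**Case (a).** Put $\delta=k/\sqrt n$, which tends to zero at a polynomial rate. Note that $T\ge k_3$ and

$$\rho_1+\rho_2\le C\sqrt\delta\,n^{-1/4}\le C\sqrt\delta\rho_3 .$$

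*Step 1: the Gram matrix.* Cover $\mathcal A$ by windows of length $k$, and use Lemmas A.3(1) and A.5(3). This gives

$$|1_{\mathcal A}p|\prec(nk)^{1/4}\|p\|.\tag{B.2}$$

Lemmas A.1, A.2(1) and A.5(2) give

$$\|S_1f\|_\infty\prec\rho_1\|f\|_1,\qquad|\Pi_1f|^2\le2\|S_1f\|_\infty\sum_t|f(x_t)|\prec\sqrt{k_1k_3}\|f\|^2.\tag{B.3}$$

These bounds and Lemma A.3(2) make all three cross products negligible. Uniformly in $h$,

$$|h|^2=(1+o_P(1))\big(n\|b\|^2+n\|p\|^2+N\|f\|^2\big).$$

Full rank and the first half of (B.1) follow.

*Step 2: the scores.* From now on $h=\Pi e$. The normal equations read $S_ih=S_ie$. By martingale orthogonality and Lemma A.4(1), with $\int K_3(y,y)dy=k_3$,

$$n\|S_1e\|^2+n\|S_2e\|^2+N\|S_3e\|^2=O_P(k).\tag{B.4}$$

Since $|h|^2=\langle h,e\rangle$, Step 1 gives

$$\|b\|+\|p\|=O_P(\sqrt{k/n}),\qquad\|f\|=O_P(\sqrt\delta).\tag{B.5}$$

Consider a small family of predictable vectors $v$, and deterministic $B_1,B_2$ with $|v|\prec B_1$ and $\max|v_t|\le B_2$. Truncate $e_t$ at $n^{1/4+\eta}$, which changes nothing with probability tending to one. Recentring costs at most $Cn^{-3/4}\sum|v_t|\le C|v|$. Freedman's inequality gives $\langle v,e\rangle\prec B_1+n^{1/4}B_2$.

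For the kernels $K_i(y,\cdot)$ with $i=1,2$, take $(B_1,B_2)=(\sqrt{nk_i},Ck_i)$. For $i=3$, take $((nk_3)^{1/4},C\sqrt{k_3})$. Each kernel family has a small $2/n$-net in $L^2$: by B.3 for $i=2$, and by the derivative and tail bounds otherwise. Since $\|S_ie\|=O_P(1)$, we obtain

$$\|S_1e\|_\infty\prec\rho_1,\qquad\|S_2e\|_\infty\prec\rho_2,\qquad\|S_3e\|_\infty\prec k_3^{1/4}\rho_3.\tag{B.6}$$

*Step 3: the first two normal equations.* The first is

$$b=S_1e+(b-S_1b)-S_1p-S_1f.\tag{B.7}$$

By Lemma A.3(2), (B.3) and (B.5),

$$\|S_1p\|_\infty\prec\rho_1\delta,\qquad\|S_1f\|_\infty\prec\rho_1k_3^{1/4}\sqrt\delta\le\rho_3\delta.\tag{B.8}$$

The term $b-S_1b$ is absorbed by Lemma A.1, so $\|b\|_\infty\prec\sqrt\delta\rho_3$.

The second equation is $p-S_2e=(p-S_2p)-S_2b-S_2f$. By Lemma A.3, the first two terms on the right have norm $\prec k/n$. By (B.2) and duality, the last has norm $\prec(nk)^{1/4}|f|/n\prec(k/n)^{3/4}$. A second use of (B.2) gives $|1_{\mathcal A}(p-S_2e)|\prec\delta$.

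*Step 4: the Hermite component.* By Lemma A.5, for all $v$ and $y$,

$$S_3v(y)\prec\Lambda(y)\max_t|v_t|,\qquad S_3(1_{\mathcal A}v)(y)\prec\rho_3|1_{\mathcal A}v|.$$

Apply the first bound to $b+S_2e$ and the second to $p-S_2e$. Then

$$S_3(b+p)(y)\prec(1+\Lambda(y))\sqrt\delta\rho_3.\tag{B.9}$$

The third normal equation is $f=S_3e+(f-S_3f)-S_3(b+p)$. Lemmas A.2(1) and A.5(1) give $\|f-S_3f\|_\infty\prec k_3^{1/4}\rho_3\sqrt\delta$. Together with (B.6), (B.9) and Lemma A.2(3), this yields

$$\|f\|_\infty\prec k_3^{1/4}\rho_3=\sqrt{k_3}\,n^{-1/4}\le\sqrt\delta.\tag{B.10}$$

Now apply Lemma A.5(1) to $F=K_3(x,\cdot)f$, and bound $F'$ by Lemma A.2(2). This gives $(f-S_3f)(x)\prec\rho_3\|f\|_\infty$. Since $\Lambda(x)\le C\log n$, we conclude that $f(x)-S_3e(x)\prec\sqrt\delta\rho_3$.

*Step 5: the other two components.* By (B.10), Lemmas A.2(1) and A.5(2),

$$\frac1n\sum_t|f(x_t)|\prec k_3n^{-3/4}.\tag{B.11}$$

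Because $4\tau_3<1+2\tau_*$, the right side is polynomially smaller than $\rho_1\wedge\rho_2$. The normal equation for the constant, together with $n^{-1}\sum p(z_t)=\int_0^1S_1p\prec k/n$, gives $\int_0^1b=o_P(\rho_1\wedge\rho_2)$.

If $r>0$, Lemma A.5(3) and (B.11) give $S_1f(r)=o_P(\rho_1)$. If $2\tau+\tau_3<1$, this follows at every $r$ from (B.8). In either event (B.7) gives $b(r)=S_1e(r)+o_P(\rho_1)$.

At $z$, the terms $p-S_2p$ and $S_2b$ are $\prec\sqrt{k_2}\,k/n\le C\rho_2\delta$. Cover $\mathcal A$ by windows of length $\ell=\max(k_2,k_3)$. Lemmas A.3(3) and A.5(3) give

$$S_2f(z)\prec\sqrt{\ell/n}\,\|f\|_\infty\prec\rho_2\sqrt\delta+k_3n^{-3/4}.$$

Hence $p(z)=S_2e(z)+o_P(\rho_2)$, and (B.1) is proved.

**Case (b).** We prove that, uniformly over all $h=b+p+f$,

$$|\lambda_i(h)-S_ih(o_i)|=o_P(\rho_i)|h|.\tag{B.12}$$

This statement involves only the regressors.

*Step 1: bounds on the components.* Cut the sample into at most $\lfloor\log_2n\rfloor$ windows of length $\lceil n/\lfloor\log_2n\rfloor\rceil$. Let $G$ be the union of those that miss $\mathcal A$. Then $\#G^c=o_P(n)$ by Lemma A.5(3). Since $G$ has at most $n$ possible values, Lemma A.3 applies to $G$, $G^c$ and $V=1_G\mathcal B$. Hence

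$$|1_{G^c}p|^2=o_P(n)\|p\|^2,\qquad|1_G(b+p)|^2=(1+o_P(1))\big(|1_Gb|^2+n\|p\|^2\big).\tag{B.13}$$

For large $n$, $|1_Gf|\le n^{-2}\|f\|$. So, with probability tending to one, $|b+f|\le|h|+|p|\le C(|h|+n^{-2}\|f\|)$. Apply Lemma A.6(2), and absorb the last term by Lemma A.6(1). We get

$$|1_Gb|^2+n\|p\|^2+ND(f)=O_P(1)|h|^2.\tag{B.14}$$

In particular, the design has full rank. Normalize $|h|=1$. Lemmas A.5 and A.6(1) give

$$\|f_0\|_\infty\prec\frac{\rho_3}{\sqrt J},\qquad|1_{\mathcal A}f_1|=O_P(1),\qquad\frac1n\sum_t|f(x_t)|\prec\frac{\rho_3^3}{\sqrt J}.\tag{B.15}$$

Since $3\tau_3\le1+2\tau_*$, the last bound is polynomially smaller than $\rho_1\wedge\rho_2$.

Put $s=b+1_{\mathcal A}f_0$. Up to tails, $s=h-p-1_{\mathcal A}f_1$, so $|s|=O_P(1)$. By Lemma A.1,

$$b=\Pi_1s-\Pi_1(1_{\mathcal A}f_0),\qquad\|\Pi_1s\|_\infty=O_P(\rho_1),\qquad\|\Pi_1(1_{\mathcal A}f_0)\|_\infty\prec\frac{\rho_3}{\sqrt J}.\tag{B.16}$$

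It follows from (B.14), (B.16) and Lemma A.6(1) that

$$\|b\|_\infty+\|p\|_\infty+\|f\|_\infty=o_P(1).\tag{B.17}$$

*Step 2: the trend.* Averaging $b=h-p-f$ and using (B.15) gives $\int_0^1b=o_P(\rho_1\wedge\rho_2)$. Lemma A.1 gives $(b-S_1b)(r)=o_P(\rho_1^2)$. Lemma A.3(2) gives $S_1p(r)\prec\rho_1\sqrt{k/n}$. Lemma A.5(3) and (B.15) give $S_1f(r)=o_P(\rho_1)$. This proves (B.12) for $i=1$.

*Step 3: the stationary component.* Let $v=K_2(z,\cdot)/n\in\mathcal P$, so that $S_2h(z)=\langle v,h\rangle$. By (B.13), the dates in $G^c$ contribute $o_P(\rho_2)$. On $G$, $f$ is negligible, and Lemma A.3 and (B.14) give

$$\langle v,1_Gb\rangle\prec\rho_2\sqrt{k/n},\qquad\langle v,1_Gp\rangle=p(z)+o_P(\rho_2).$$

This proves (B.12) for $i=2$.

*Step 4: the Hermite component.* Let $v=K_3(x,\cdot)$. Then $|v|/N=O_P(\rho_3)$ and $\sum|v_t|\prec\sqrt n$. By (B.13), $S_3p(x)=o_P(\rho_3)$.

Compare $S_3f(x)$ with $f(x)=\int vf$, restricting both to $[-R,R]$. Lemma A.5(1) shows that $f_1$ contributes $\prec\rho_3k_3^{1/4}D(f)^{1/2}\prec\rho_3^2$ to the difference. By (B.15) and $\Lambda(x)\le C\log n$, $f_0$ contributes $\prec\rho_3/\sqrt J$ to each quantity. Thus $S_3f(x)=f(x)+o_P(\rho_3)$.

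Finally, by Lemmas A.1 and A.4(1),

$$|\Pi_1v|^2\le2\|S_1v\|_\infty\sum_t|v_t|\prec\frac{\sqrt{k_3}+\sqrt T}T\sqrt n\le2\rho_1\sqrt{nk_3}.$$

So (B.16) gives $S_3b(x)\prec\rho_3(\rho_1^{1/2}+J^{-1/2})$. This completes the proof of (B.12).

*Step 5: conclusion.* By (B.12), $\lambda_i(h)-S_ih(o_i)=\langle u_i,h\rangle$ for an $\mathcal F_{n0}$-measurable vector $u_i$ in the column space, with $|u_i|=o_P(\rho_i)$. The first half of (B.1) follows. The second follows from $S_i\Pi e=S_ie$ and $\mathbb E(\langle u_i,e\rangle^2|\mathcal F_{n0})\le C|u_i|^2$. ∎

**Proof of Corollary 3.1.** Split each series tail into dyadic groups of indices $[j,2j)$. For $\beta$ and $g$, a group has $L^2$ norm $o(j^{-s})$ and sup norm $o(j^{1/2-s})$. For $m$, these norms are $o(j^{-s/2})$ and $o(j^{1/4-s/2})$, by Lemma A.2(1). A cosine polynomial $F$ of degree at most $2j$ satisfies

$$\sum_tF(t/n)^2\le n\|F\|^2+2\|F\|\|F'\|\le C(n+j)\|F\|^2 .$$

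Summing over the groups and using $k_i^{2s}\asymp n$ gives D.2. ∎

**Proof of Corollary 3.2.** Rescale $\omega_{it}$ to

$$\hat\zeta_{1t}=\frac{\sqrt n\,\omega_{1t}}{|\Phi(r)|},\qquad\hat\zeta_{2t}=\frac{\sqrt n\,\omega_{2t}}{|\bar a(z)|},\qquad\hat\zeta_{3t}=\zeta_{3t}.$$

Lemma A.3 gives $\|n^{-1}\sum\bar a(z_t)\bar a(z_t)^\top-I\|\prec\sqrt{k/n}$. Hence, for $i=1,2$,

$$|\hat\zeta_i-\zeta_i|\prec\sqrt{k/n}+k_i^{-1/2},\qquad\max_t|\hat\zeta_{it}-\zeta_{it}|\prec k/n+(nk_i)^{-1/2}.$$

Therefore $\sum_t(\hat\zeta_{it}-\zeta_{it})^2e_t^2=o_P(1)$. In case (a) this follows from the second bound, and in case (b) from the first by conditioning on $\mathcal F_{n0}$. Also $\sum_t\zeta_{it}^2[e_t^2-\sigma^2(t/n)]=o_P(1)$, because this martingale has conditional variance at most $C\sum\zeta_{it}^4=o_P(1)$.

Now $\hat e=e-\Pi e+(I-\Pi)\gamma$ and $|\gamma|=o_P(1)$. In case (a), Step 3, (B.5) and (B.10) give $\max_t|(\Pi e)_t|=o_P(1)$. In case (b), (B.17) gives $\max_t\Pi_{tt}=o_P(1)$, and $\mathbb E[(\Pi e)_t^2|\mathcal F_{n0}]\le C\Pi_{tt}$. In both cases

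$$\sum_t\hat\zeta_{it}^2\hat e_t^2=\sum_t\zeta_{it}^2\sigma^2(t/n)+o_P(1).$$

Apply (B.1) and Lemma A.7. ∎

**Proof of Theorem 3.2.** Let $k_1=k_2=k_3=k$ be the least power of two that is at least $n^\tau$. Take $\beta=g=m=0$. Let $x_t$ be a Gaussian random walk, $z_t$ be i.i.d. uniform on $[0,1)$, and $e_t^0$ be i.i.d. $N(0,1)$, the three sequences being independent. Use the first $k$ Walsh functions for $g$. They span the functions constant on $k$ equal cells, so Assumptions A, B and D hold.

*Construction of the errors.* Put $\ell=\lfloor n/(4k)\rfloor$, so that $\ell\to\infty$ and $\ell\le k/4$. Call the last $\ell$ dates late and the others early. Let $n_i$ count the early $z_t$ in cell $i$. Then $n_i=(1+o_P(1))n/k$ uniformly in $i$. If some $n_i$ is zero, set $e=e^0$. Otherwise, let $Z_i^0$ be $n_i^{-1/2}$ times the sum of the early $e_t^0$ in cell $i$.

Group the cells in pairs. In each pair, give the larger of the two values $Z^0_i$ to the cell first visited by $z_{n-\ell+1},z_{n-\ell+2},\dots$, and the smaller to the other cell. Call the rearranged values $Z_i^1$. Let $q$ equal $(Z_i^1-Z_i^0)/\sqrt{n_i}$ on cell $i$, and define

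$$e_t=e_t^0+q(z_t)1\{t\le n-\ell\}.$$

The first-visited cells are independent fair choices, independent of $e^0$ and of the early $z_t$. So, given the early $z_t$, the $Z_i^1$ are i.i.d. $N(0,1)$ and independent of the within-cell residuals of $e^0$. The early $e_t$ are therefore i.i.d. $N(0,1)$ and independent of the early $z_t$. The late errors are independent of everything else, and $\{\epsilon_t\}$ is independent of $(z,e)$. Thus C(a) holds with $\mathcal F_{n,t-1}=\sigma(z_s,\epsilon_s,e_{s-1}:s\le t)$.

*The shift.* The design satisfies (B.12). So the first coordinate of $\Theta_n$ is $\langle v,e\rangle$, where $v$ depends only on the design and $|v-\zeta_1|=o_P(1)$. Since $q$ lies in the span of the basis for $g$, we have $\sum_{t=1}^nv_tq(z_t)=0$. Hence

$$\langle v,e\rangle=\langle v,e^0\rangle-B_n,\qquad B_n=\sum_{t\text{ late}}v_tq(z_t),$$

and $Z_n=\langle v,e^0\rangle\to_DN(0,1)$.

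For late $t$, let $\xi_t=Z_i^1-Z_i^0$, where cell $i$ contains $z_t$. Then $\mathbb E\xi_t^2\le2$, so $\sum_{t\text{ late}}q(z_t)^2=O_P(1)$. Also

$$K_1(1,t/n)=1+2\sum_{j=1}^k\cos\big(\pi j(1-t/n)\big)\asymp k,$$

because every angle is at most $\pi/4$. Consequently $B_n=\sum_{t\text{ late}}c_t\xi_t+o_P(1)$, with positive deterministic $c_t\asymp1/\ell$.

Condition on the pairs visited at the late dates. Variables $\xi_t$ belonging to different pairs are then independent. The mean of $\xi_t$ is $\pi^{-1/2}$ at a first visit to a pair, and zero at later visits.

Two dates share a pair with probability $2/k$. So the conditional variance of $\sum c_t\xi_t$ has expectation $O(1/\ell+1/k)$. The number of distinct pairs visited has mean at least $\ell(1-2\ell/k)\ge\ell/2$, and variance at most $\ell$ by the Efron–Stein inequality. It follows that $\mathbb P(B_n>c)\to1$ for some $c>0$. ∎

**Proof of Theorem 3.3.** For a deterministic set $G$, put $\Delta_G=\sup_{\|p\|=1}\big||1_Gp|^2-\#G\big|$. Apply Davydov's inequality, $|\operatorname{cov}(X,Y)|\le C\alpha^{\nu/(2+\nu)}\|X\|_{2+\nu}\|Y\|_{2+\nu}$, entry by entry. With the eigenvalue condition, it gives

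$$\mathbb E\Delta_G^2\le Ck^3\#G,\qquad\mathbb E\sup_{\|p\|=1}|\Pi_1p|^2\le Ck^3 .$$

Cut the sample into windows of length $\ell=\lceil n^{1/3}k^2\rceil$. By Lemma A.5(3) and Cauchy–Schwarz over the windows,

$$\sup_{\|p\|=1}|1_{\mathcal A}p|^2=O_P\big(\sqrt{n\ell}+(n/\ell)^{1/4}\sqrt{nk^3}\big)=O_P(kn^{2/3}).$$

Use coordinates that are orthonormal for $n\|b\|^2+n\|p\|^2+N\|f\|^2$. Lemmas A.1 and A.5(1) and the bound (B.3) do not involve $z_t$. With the preceding estimates, they show that the Gram matrix is $I+E$, where

$$\|E\|\prec\sqrt{k^3/n}+\sqrt k\,n^{-1/6}+(k^2/n)^{1/4}.$$

Thus $\sqrt k\|E\|=o_P(1)$. The score bound (B.4) still holds, so the coordinates of $\Pi e$ differ from the score vector by $o_P(1)$ in norm. In particular, $\int_0^1b=O_P(n^{-1/2})$.

Since $\mathbb E[\bar a(z)^\top\bar a(z_1)]=1$, the localization condition forces $|\bar a(z)|\to\infty$. This proves (B.1).

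Finally, $\sum_t\mathbb E\zeta_{2t}^4\le Ck^3/n\to0$. The bound on $\Delta_G$ gives $\sum_{t\le nu}\zeta_{2t}^2\to_Pu$, and localization gives $\sum_t|\zeta_{2t}|=o_P(\sqrt n)$. Lemma A.7 completes the proof. ∎
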